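\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, booktabs}
    \def\PP{\mathbb P}
    \def\EE{\mathbb E}
    \def\geq{\geqslant}
    \def\leq{\leqslant}
    \def\eps{\varepsilon}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
    \newtheorem{conjecture}[theorem]{Conjecture}
\usepackage[colorlinks, allcolors=blue!50!black]{hyperref}

\begin{document}

\title{DonatelLog: \\ How Large an Entropy Pool Does It Take \\
       to Sample Rational Distributions Exactly?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    An endless sequence of exact samples from a rational distribution $D$ can
    be generated with $H(D) + \eps$ fair coin tosses per sample.  Shao and
    Wang, and Draper and Saad, do so by carrying a uniform random integer from
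    one sample to the next.  Its range can be published, but its value, the
    \emph{entropy pool}, must be hidden if the next sample is to remain
    unpredictable.

    This paper asks how small the pool can be when public memory is free.  Fix
    a rational $D$ whose masses are not all powers of $2$, and let $\eps \to
    0$.  We show that, on average over time, the pool needs $(1 + o(1))
    \log_4(1/\eps)$ possible values and $1.1099\ldots + o(1)$ bits of entropy.
    Neither constant depends on $D$, and one algorithm, DonatelLog, attains
    both.  A uniform pool needs $\eps^{-1+o(1)}$ values, which is exponentially
    more.
\end{abstract}

\section{Introduction}

    A generator that turns fair coin tosses into samples of a distribution $D$
    pays either in tosses or in memory.  If it remembers nothing between
    samples, the best it can do is the tree of Knuth and Yao \cite{KY76}, which
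    may take almost $H(D) + 2$ tosses.  Shao and Wang's MichelangeRoll
    \cite{SW25} lowers ``$+2$'' to ``$+\eps$'' for rational $D$ by recycling
    what each sample leaves over.  Draper and Saad \cite{DS26a} do the same
    with memory logarithmic in $1/\eps$, and Draper, Harris, and Saad
    \cite{DHS26} extend this to real probabilities.  Logarithmic memory is
    necessary, even for Bernoulli$(1/3)$ \cite{DS26b}.

    This memory, however, holds two different things.  MichelangeRoll stores an
    integer $A$ that is uniform on $\{0, \dotsc, N - 1\}$, and it stores $N$.
    The range $N$ is bookkeeping.  It can be computed from the past samples and
    rejections, and announcing it gives away nothing about the next sample.
    The value $A$ is the randomness being recycled.  A bound on total memory
    does not tell the two apart, so we ask: \emph{How much of the memory has to
    be random?}

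    Let a generator keep a public \emph{ledger} of unlimited size.  The ledger
    contains the samples and anything else the generator cares to announce,
    provided that the next sample still follows $D$ given the ledger.  Whatever
    else is carried over after the $t$th sample is the \emph{secret} $S_t$.
    Its law given the ledger $Y^t$ is the \emph{pool}, and $K_t$ is the number
    of values in the pool.  Section~\ref{sec:model} gives the formal
    definitions.  With $\gamma$ denoting Euler's constant, put
    \[
        h_* \coloneqq \frac12 + \frac{1 - \gamma}{\ln 2} = 1.1099\ldots.
    \]

    \begin{theorem}[main]                                    \label{thm:main}
        Let $D$ be a rational distribution over $n$ outcomes whose masses are
        positive and not all powers of $2$.  Let $0 < \eps < 1/2$, and consider
        generators of $D$ that cost at most $H(D) + \eps$ tosses per sample.
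        \begin{itemize}
            \item[(A)] One such generator carries $O(\log(n/\eps))$ bits
                between rounds and satisfies, for every $t$,
                \[
                    \EE K_t \leq \log_4 \frac1\eps + O(1), \qquad
                    K_t \leq \log_3 \frac1\eps + O(1), \qquad
                    H(S_t \mid Y^t) \leq h_* + o(1).
                \]
            \item[(B)] Every such generator has $K_t \geq (1 - o(1))
                \log_4(1/\eps)$ in all but an $o(1)$ fraction of rounds, and
                \[
                    \liminf_{T \to \infty} \frac1T \sum_{t \leq T}
                    H(S_t \mid Y^t) \geq h_* - o(1).
                \]
            \item[(C)] Every such generator whose pools are all uniform has
                $K_t \geq \eps^{-1+o(1)}$ in all but an $o(1)$ fraction of
                rounds.
        \end{itemize}
        The constants in (A) are absolute.  Each $o(1)$ tends to $0$ as $\eps
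        \to 0$ with $D$ fixed, uniformly over generators.
    \end{theorem}

    So $\log_2 \log_2(1/\eps) + O(1)$ secret bits are necessary and sufficient,
    whereas the uniform pools of \cite{SW25, DS26a, DHS26} need at least $(1 -
    o(1)) \log_2(1/\eps)$.  Table~\ref{tab:pools} has the comparison.  The
    hypothesis on the masses cannot be dropped: if they are all powers of $2$,
    one Knuth--Yao tree costs exactly $H(D)$ and needs no secret.  For the
    \emph{worst-case} number of values, the theorem leaves a gap between
    $\log_4(1/\eps)$ and $\log_3(1/\eps)$, which is about a third of a bit of
    storage.

    Most of the work is in (B).  The closest earlier result is the memory lower
    bound of Draper and Saad \cite{DS26b}, from which we take the idea of
    following the information in a state modulo $1$.  They find short cycles in
    a finite state space.  An unlimited ledger has no cycles, and (A) shows
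    that their bound does not hold for the secret alone.  Our proof instead
    finds a value of the secret for almost every $1$ in certain binary
    expansions.

    Section~\ref{sec:pools} defines pools and reviews the known ones.
    Section~\ref{sec:digits} relates pools to binary digits.
    Section~\ref{sec:proof} describes DonatelLog and proves
    Theorem~\ref{thm:main}.

\begin{table}
    \centering
    \caption{
        Exact generators and what they carry between samples, not counting the
        description of $D$.  Here $m$ is the common denominator of the masses.
    }                                                       \label{tab:pools}
    \bigskip
    \small
    \begin{tabular}{cccc}
        \toprule
        Reference & Tosses & Bits carried & Values in the pool \\
        \midrule
        one tree per sample \cite{KY76} & $H(D) + 2$ & $0$ & $1$ \\
        online Knuth--Yao \cite{KY76} & $H(D)$ & unbounded & unbounded \\
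        MichelangeRoll \cite{SW25} & $H(D) + \eps$
            & $O(\log(m/\eps)/\eps)$ & $(m/\eps)^{O(1/\eps)}$ \\
        Draper--Saad \cite{DS26a} & $H(D) + \eps$
            & $O(\log(m/\eps))$ & $(m/\eps)^{1+o(1)}$ \\
        Draper--Harris--Saad \cite{DHS26} & $H(D) + \eps$
            & $O(\log(1/\eps))$ & $O(\log(1/\eps)/\eps)$ \\
        DonatelLog & $H(D) + \eps$
            & $O(\log(n/\eps))$ & $\log_4(1/\eps) + O(1)$ on average \\
        \midrule
        lower bound (B) & $H(D) + \eps$
            & any & $(1 - o(1)) \log_4(1/\eps)$ on average \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Pools, Uniform and Otherwise}                      \label{sec:pools}

    Throughout, $D = (p_1, \dotsc, p_n)$ is as in Theorem~\ref{thm:main}.  A
    power of $2$ may have any integer exponent.  The \emph{mantissa} of $y > 0$
    is the number in $[1, 2)$ whose ratio to $y$ is a power of $2$.  A random
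    $B \in [1, 2)$ is \emph{Benford} if $\log_2 B$ is uniform.  We write
    $\|\theta\|$ for the distance from $\theta$ to the nearest integer.

\subsection{Ledgers and secrets}                            \label{sec:model}

    A \emph{generator} starts with an empty ledger $Y^0$ and a constant secret
    $S_0$.  In round $t \geq 1$, it walks down a binary decision tree that may
    depend in any way on $(Y^{t-1}, S_{t-1})$.  After $C_t$ fresh tosses,
    almost surely finitely many, it reaches a leaf labeled $(Y_t, S_t)$.  The
    announcement $Y_t$ includes the sample $X_t$, and the ledger becomes $Y^t =
    (Y_1, \dotsc, Y_t)$.  We require
    \begin{equation}
        \PP\{X_t = x \mid Y^{t-1}\} = p_x.                      \label{exact}
    \end{equation}
    In particular, the future samples are iid with law $D$ given the ledger.
    Every exact generator fits this description, since it can announce only
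    $X_t$ and call its whole memory the secret.

    The \emph{cost} per sample is $\limsup_T T^{-1} \sum_{t \leq T} \EE C_t$.
    The pool size $K_t \leq \infty$ counts the values of $S_t$ that have
    positive probability given $Y^t$.  The \emph{fraction of rounds} in which
    events $E_t$ happen is $\limsup_T T^{-1} \sum_{t \leq T} \PP(E_t)$.  Note
    that pools are measured between rounds, and that $C_t$ need not be
    announced.

\subsection{Uniform pools}

    The generators of \cite{DS26a, DHS26} carry a uniform integer and its
    range.  Once the range is announced, the pool is uniform.  The same goes
    for MichelangeRoll if it also announces the length of its buffer of
    recycled tosses.

    To refill that buffer, MichelangeRoll in effect cuts $\{0, \dotsc, N - 1\}$
    into blocks according to the binary expansion of $N$, as Elias did
    \cite{Eli72}.  It keeps the position of $A$ within its block, which is a
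    string of fair bits, and it discards the identity of the block.  But there
    is no need to store fair bits, as they can be tossed later at the same
    price.  DonatelLog keeps only the block.

\subsection{Knuth--Yao pools}

    Write $y > 0$ as a sum of distinct powers of $2$, finitely many if
    possible.  We call these powers the \emph{ones} of $y$.  Thus $v$ is a one
    of $y$ iff $\lfloor y/v \rfloor$ is odd.  In a Knuth--Yao tree, the leaves
    of an outcome of mass $y$ are the ones of $y$.  Given the outcome, the leaf
    has entropy
    \[
        h(y) \coloneqq \sum_{v \text{ a one of } y} \frac vy \log_2 \frac yv.
    \]
    Devroye and Gravel \cite{DG20} identify the leaf as the reusable
    information, and Shao and Wang explain ``$+2$'' as the price of forgetting
    it.  Indeed $h(y) = h(2y) \leq 2$; see \cite[Proposition~2]{SW25}.  Of the
    following facts, the first is the optimality argument of Knuth and Yao.
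    The constant in the last appears in Lumbroso's analysis of fair dice
    \cite[Theorem~2]{Lum13}.

    \begin{proposition}                                         \label{pro:h}
        (a) If $y = \sum_s v_s$ is a countable sum of powers of $2$, repeats
        allowed, then $\sum_s (v_s/y) \log_2(y/v_s) \geq h(y)$.
        (b) If $y, y' \in [1, 2)$ agree to $\ell \geq 1$ binary places, then
        $|h(y) - h(y')| = O(\ell 2^{-\ell})$.
        (c) If $B$ is Benford, then $\EE h(B) = h_*$.
    \end{proposition}

    \begin{proof}
        (a) Let $v$ be a power of $2$.  The summands $\geq v$ total a multiple
        of $v$, hence at most $v \lfloor y/v \rfloor$, which is the total of
        the ones $\geq v$.  So a summand drawn in proportion to its size is
        stochastically no larger than a one drawn the same way.

        (b) For $v \leq 1$, the term $(v/y) \log_2(y/v)$ and its derivative in
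        $y$ are $O(v \log(2/v))$ on $[1, 2)$.  Use the derivative for $v \geq
        2^{-\ell}$ and the term itself for $v < 2^{-\ell}$.

        (c) Substituting $z = B/v$ in each term gives
        \[
            (\ln 2)^2 \, \EE h(B)
            = \int_{z \geq 1,\ \lfloor z \rfloor \text{ odd}}
                \frac{\ln z}{z^2} \, dz
            = \sum_{i \geq 1} (-1)^{i-1} \frac{1 + \ln i}{i}.
        \]
        Now use the classical sum $\sum_i (-1)^i (\ln i)/i = \gamma \ln 2 -
        (\ln 2)^2/2$.
    \end{proof}

    Knuth and Yao also showed how to continue a walk from the leaves of one
    optimal tree to those of a finer one.  We use their refinement in the
    following form.

    \begin{proposition}                                    \label{pro:forest}
        Let $N = y_0 + \dotsb + y_n > 0$, where the $y_x \geq 0$ have finite
        binary expansions.  There is a finite binary forest in which each child
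        weighs half as much as its parent, the roots are the ones of $N$, and
        the leaves labeled $x$ are the ones of $y_x$.
    \end{proposition}

    \begin{proof}
        Use $J(v) \coloneqq \lfloor N/v \rfloor - \sum_x \lfloor y_x/v \rfloor$
        internal nodes of weight $v$.  This number is nonnegative, vanishes for
        large and for small $v$, and satisfies
        \[
            2J(2v) + \mathbf 1\{v \text{ is a one of } N\}
            = J(v) + \#\{x : v \text{ is a one of } y_x\}.
        \]
        So the children and roots of each weight can be matched with the
        internal nodes and leaves of that weight.
    \end{proof}

\section{Binary Digits to Count Secrets}                   \label{sec:digits}

    This section prepares the lower bounds.  We first show that about half of
    the leading digits of the probability of a string of samples are ones.  We
    then show that a pool has to reproduce those digits.

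    Fix $0 < \delta < 1/20$ and put
    \[
        L \coloneqq \log_2(1/\eps), \qquad
        R \coloneqq \lceil \eps^{-\delta} \rceil, \qquad
        \eta \coloneqq \eps^{1 - 2\delta}.
    \]
    Let $\tau$ be uniform on $\{1, \dotsc, R\}$ and independent of everything
    else.  Limits are taken as $\eps \to 0$, and implied constants may depend
    on $D$ and $\delta$.  An event is \emph{likely} if it has probability $1 -
    o(1)$.

\subsection{Spread the mantissa}

    Let $\xi > 0$ be arbitrary, let $X_1, X_2, \dotsc$ be iid with law $D$, and
    let $M$ be the mantissa of $\xi p_{X_1} \dotsm p_{X_\tau}$.  Baker's
    theorem controls the first few digits of $M$, as in Lagarias \cite{Lag09}.
    We need $L$ digits, which can be far more than the entropy of $M$, and we
    reach them by van der Corput's differencing method \cite{KN74}.  Write
    $e(y) \coloneqq \exp(2\pi \mathrm i y)$.

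    \begin{lemma}                                        \label{lem:mantissa}
        Uniformly in $\xi$, (a) $M$ converges in law to a Benford variable, and
        (b) $\EE e(\lambda M) \to 0$ whenever $|\lambda| \to \infty$ and
        $|\lambda| \leq 1/\eps$.
    \end{lemma}

    \begin{proof}
        Let $\Phi \coloneqq \log_2 M$, viewed modulo $1$.  We first find a
        positive rational $r$, not a power of $2$, such that adding $\alpha
        \coloneqq \log_2 r$ changes the law of $\Phi$ by $O(R^{-1/2})$ in total
        variation.

        If all ratios of masses are powers of $2$, take $r = p_1$.  Then $\Phi
        = \log_2 \xi + \tau\alpha$, and the change is at most $1/R$.
        Otherwise, say $r = p_1/p_2$ is not a power of $2$.  Condition on
        $\tau$, on the number $G$ of samples that lie in $\{1, 2\}$, and on the
        other samples.  Then $\Phi$ is a constant plus $\alpha$ times a
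        binomial variable with $G$ trials.  By unimodality, shifting that
        variable by $1$ changes its law by its largest mass, which is $O((G +
        1)^{-1/2})$.  As $\EE[1/(G + 1) \mid \tau] \leq 1/(\tau(p_1 + p_2))$,
        this averages to $O(R^{-1/2})$.

        The number $\alpha$ is irrational.  By Baker's theorem
        \cite[Theorem~3.1]{Bak75}, there is a $\kappa = \kappa(r) > 0$ such
        that $\|q\alpha\| \geq (2q)^{-\kappa}$ for all integers $q \geq 1$.  By
        Dirichlet's theorem, there is a reduced fraction $a/q$ with $q \leq
        R^{1/4}$ and $|q\alpha - a| \leq R^{-1/4}$.  Together they give $2q
        \geq R^{1/(4\kappa)}$.  For $0 \leq j < q$, the point $j\alpha$ is
        within $1/q$ of $ja/q$, and the latter runs through all multiples of
        $1/q$ modulo $1$.  Adding $j\alpha$ changes the law of $\Phi$ by
        $O(qR^{-1/2}) = O(1/q)$.  Averaging over $j$, we get
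        \begin{equation}
            \PP\{\Phi \in I\} = |I| + O(1/q)
            \qquad \text{for every arc } I.               \label{discrepancy}
        \end{equation}
        This proves (a).

        For (b), let $Q \coloneqq q^{1/3}$ and choose $j < q$ such that the
        fractional part $\beta$ of $j\alpha$ is $1/Q + O(1/q)$.  We show by
        induction on $s \geq 2$ that $\EE e(\lambda M) \to 0$ whenever
        $|\lambda| \to \infty$ and $\lambda = O(Q^s)$.  This suffices because
        $1/\eps = O(Q^{12\kappa/\delta})$.  For $s = 2$, integration by parts
        and \eqref{discrepancy} give
        \[
            \EE e(\lambda M)
            = \int_1^2 \frac{e(\lambda y)}{y \ln 2} \, dy + O(|\lambda|/q)
            = O(1/|\lambda| + 1/Q).
        \]
        Next let $\lambda = O(Q^{s+1})$.  By the base case we may assume
        $|\lambda| \geq Q^2$.  Fix a positive integer $F$.  For $1 \leq i \leq
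        F$, adding $i\beta$ changes the law of $\Phi$ by $o(1)$, and by
        \eqref{discrepancy} it carries $\Phi$ past $1$ with probability $o(1)$.
        Hence $\EE e(\lambda M) = \EE e(\lambda 2^{i\beta} M) + o(1)$.  Average
        over $i$ and apply Cauchy--Schwarz:
        \[
            |\EE e(\lambda M)|^2 \leq \frac1{F^2} \sum_{i, i' = 1}^F
            \EE e\bigl(\lambda (2^{i\beta} - 2^{i'\beta}) M\bigr) + o(1).
        \]
        When $i \neq i'$, the new frequency has order $|\lambda|/Q$, which
        tends to infinity and is $O(Q^s)$.  So the right side is $1/F + o(1)$,
        and $F$ was arbitrary.
    \end{proof}

\subsection{Count the ones}

    \begin{lemma}                                            \label{lem:ones}
        Let $\rho \geq \eps$ and $0 < \sigma \leq g \leq 2$.  The following is
        likely, uniformly in $\xi, \rho, \sigma, g$.  Every $y \geq 0$ with $|y
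        - Mg| \leq \rho$ has at least $\log_4(\sigma/\rho) - \delta L$ ones in
        $(\rho, \sigma]$, and every way to write such a $y$ as a sum of at most
        $L$ powers of $2$ has at least $\log_4(\sigma/\rho) - \delta L$
        summands in $(\rho, \sigma]$.
    \end{lemma}

    \begin{proof}
        Let $v$ range over the powers of $2$ in $(L\rho, \sigma/L]$.  There are
        at most $L$ of them and at least $\log_2(\sigma/\rho) - O(\log L)$.
        Fix a real trigonometric polynomial $f$ of period $1$ that lies below
        the indicator of $[1/2 + \delta/8, 1 - \delta/8]$ and has mean $\bar f
        \geq 1/2 - \delta/2$.  Let $d$ be its degree.  If $Mg/(2v)$ lies in
        that interval modulo $1$, then $y/(2v)$ lies in $(1/2, 1)$ modulo $1$,
        because the two differ by at most $1/(2L)$.  In that case $v$ is a one
        of $y$.  So $y$ has at least $\sum_v f(Mg/(2v))$ ones in $(\rho,
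        \sigma]$.

        Expand the second moment of $\sum_v (f(Mg/(2v)) - \bar f)$.  A pair
        with $v' \geq 2dv$ contributes a fixed linear combination of terms $\EE
        e(\lambda M)$, where
        \[
            \lambda = \frac g2 \Bigl(\frac iv + \frac{i'}{v'}\Bigr),
            \qquad 1 \leq |i|, |i'| \leq d.
        \]
        Here $L/4 \leq g/(4v) \leq |\lambda| \leq 2d/v \leq 1/\eps$, so the
        contribution is $o(1)$ by Lemma~\ref{lem:mantissa}.  Only $O(L)$ pairs
        are within a factor of $2d$ of each other.  So the second moment is
        $o(L^2)$.  By Chebyshev's inequality, it is likely that every $y$ has
        at least $\log_4(\sigma/\rho) - \delta L/2 - o(L)$ ones in $(\rho,
        \sigma]$.

        Finally, let $y$ be a sum of at most $L$ powers of $2$, and let $v_0$
        be the least power of $2$ above $\rho$.  The summands below $v_0$ total
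        at most $Lv_0/2$, so their total has at most $\log_2 L$ ones above
        $\rho$.  Each summand in $(\rho, \sigma]$ raises that count by at most
        $1$.  Summands above $\sigma$ do not affect the ones up to $\sigma$.
        So passing from ones to summands loses at most $\log_2 L = o(L)$.
    \end{proof}

\subsection{Follow the phase of the secret}

    Now fix a generator of cost at most $H(D) + \eps$, and let $P_t \coloneqq
    p_{X_1} \dotsm p_{X_t}$.  If a value of $S_t$ has probability $w$ given
    $Y^t$, its \emph{phase} is $\log_2(P_t w)$ modulo $1$.  Let $w_t$ and
    $\Theta_t$ be the probability and the phase of the actual secret.  Let
    $\mu_t$ be the law of $\Theta_t$ given $Y^t$.

    \begin{lemma}                                           \label{lem:phase}
        $\sum_{t \leq T} \EE \|\Theta_t - \Theta_{t-1}\|
        \leq \sum_{t \leq T} \EE C_t - T H(D)$.
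    \end{lemma}

    \begin{proof}
        Given $Y^{t-1}$, the actual secret $S_{t-1}$ and the actual tosses of
        round $t$ have joint probability $w_{t-1} 2^{-C_t}$.  They determine
        $(Y_t, S_t)$, whose probability is at most $p_{X_t} w_t$ by
        \eqref{exact}.  Hence
        \[
            W_t \coloneqq C_t + \log_2(P_t w_t) - \log_2(P_{t-1} w_{t-1})
            \geq 0.
        \]
        As $C_t$ is an integer, $\|\Theta_t - \Theta_{t-1}\| \leq W_t$.  As
        $w_T \leq 1$, telescoping gives $\sum W_t \leq \sum C_t + \log_2 P_T$.
        Take expectations.
    \end{proof}

    So the phase moves slowly.  We need its conditional law to move slowly too.
    For the lower bounds, let $t$ be independent and uniform on $\{0, \dotsc, T
    - 1\}$, where $T$ is sufficiently large in terms of $\eps$ and the
    generator.  Put $\mu \coloneqq \mu_t$ and $\mu' \coloneqq \mu_{t+\tau}$.
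    Let $u$ be the function on the circle that has mean zero and satisfies
    $u(b) - u(a) = \mu'(a, b] - \mu(a, b]$.  Let $\theta_0$ be the phase of a
    most probable value of $S_t$, and put
    \[
        V \coloneqq \int \|\theta - \theta_0\| \, d\mu(\theta), \qquad
        \rho_0 \coloneqq L \sqrt{\eta \max(V, \eta)}.
    \]
    Both are determined by $(t, Y^t)$, and $\eps \leq \rho_0 = o(1)$.

    \begin{lemma}                                            \label{lem:slow}
        It is likely that $\int |u| \leq 6\rho_0/L$.
    \end{lemma}

    \begin{proof}
        Let $I = (a, b]$ be an arc with independent uniform endpoints, and let
        $\EE_I$ average over $I$ alone.  Put
        \[
            z \coloneqq \mu(I), \qquad z' \coloneqq \mu'(I), \qquad
            \Delta \coloneqq \EE_I \frac{(z' - z)^2}{z + z' + \eps}.
        \]
        On $[0, 1]$, the function $\psi(z) \coloneqq (z + \eps) \ln(z + \eps) -
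        z$ has $|\psi'| \leq L$ and $\psi''(z) = 1/(z + \eps)$.  By Taylor's
        theorem,
        \[
            \tfrac12 \EE\Delta
            \leq \EE[\psi(z') - \psi(z)] - \EE[\psi'(z) (z' - z)].
        \]
        The first term telescopes over $t$ and is $O(R/T)$.  Since $z$ is known
        at time $t$, the second expectation equals
        \[
            \EE\bigl[\psi'(z) (\mathbf 1\{\Theta_{t+\tau} \in I\}
            - \mathbf 1\{\Theta_t \in I\})\bigr].
        \]
        Given two points at distance $d$, the arc $I$ contains the first and
        misses the second with probability $d(1 - d) \leq d$.  So this is at
        most $2L \, \EE\|\Theta_{t+\tau} - \Theta_t\|$ in absolute value, which
        is $O(LR\eps)$ by Lemma~\ref{lem:phase}.  Thus $\EE\Delta = o(\eta)$,
        and $\Delta \leq \eta$ is likely.

        Let $E \coloneqq \EE_I[|z' - z| \mathbf 1\{\theta_0 \notin I\}]$.  An
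        arc and its complement have the same $|z' - z|$, and exactly one of
        them misses $\theta_0$.  So $\int |u| \leq \EE_I |u(b) - u(a)| = 2E$.
        Also $\EE_I[z \mathbf 1\{\theta_0 \notin I\}] \leq V$.  Since $z + z'
        \leq 2z + |z' - z|$, Cauchy--Schwarz gives $E^2 \leq \Delta (2V + E +
        \eps)$.  When $\Delta \leq \eta$, this implies $E \leq \eta +
        \sqrt{\eta (2V + \eps)} \leq 3\rho_0/L$.
    \end{proof}

\subsection{Turn ones into secrets}

    Let $I = (a, b] \subset [-1, 2]$ be a real interval of length at most $1$.
    We regard it as an arc and represent the phases in that arc by points of
    $I$.  Put
    \[
        g \coloneqq \int_I 2^{-\theta} \, d\mu(\theta), \qquad
        g' \coloneqq \int_I 2^{-\theta} \, d\mu'(\theta).
    \]
    Then $\mu(I)/4 \leq g \leq 2$, and integration by parts gives
    \begin{equation}
        |g' - g| \leq 2 \Bigl(|u(a)| + |u(b)| + \int |u|\Bigr). \label{parts}
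    \end{equation}
    Let $M$ be the mantissa of $P_{t+\tau}$.  Given $(t, Y^t)$, it has the law
    studied above with $\xi = P_t$, by \eqref{exact}.  List the values $s$ of
    $S_{t+\tau}$ whose phases $\theta_s$ lie in $I$, and let $w_s$ be their
    probabilities.  Then
    \begin{equation}
        Mg' = \sum_s v_s, \qquad
        v_s \coloneqq M w_s 2^{-\theta_s} \in [w_s/4, 4w_s].   \label{powers}
    \end{equation}
    By the definition of phase, \emph{every $v_s$ is a power of $2$}.

    \begin{lemma}                                           \label{lem:count}
        Let $I$, $\rho \geq \eps$, and $0 < \sigma \leq \mu(I)$ be chosen using
        only $(t, Y^t)$ and independent auxiliary randomness.  The following
        implication is likely.  If $K_{t+\tau} \leq L$ and $|g' - g| \leq
        \rho$, then at least $\log_4(\sigma/\rho) - 2\delta L$ values of
        $S_{t+\tau}$ have phase in $I$ and probability in $(\rho, \sigma]$.
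    \end{lemma}

    \begin{proof}
        Condition on $(t, Y^t)$ and the auxiliary randomness, which fixes $g$.
        Apply Lemma~\ref{lem:ones} to the sum \eqref{powers} with the range
        $(4\rho, \sigma/4]$.  A summand in that range has $w_s \in (\rho,
        \sigma]$.
    \end{proof}

\section{Proof of the Main Theorem}                         \label{sec:proof}

    We begin with DonatelLog, a version of online Knuth--Yao sampling that
    rounds its bookkeeping and forgets its rarest leaves.  It is set up as
    follows.
    \begin{itemize}
        \item Let $\ell \coloneqq \lceil \log_2(1/\eps) \rceil$, $c \coloneqq
            \lceil \log_3(1/\eps) \rceil$, $k \coloneqq 4 \lceil \log_2(n/\eps)
            \rceil$, and $b \coloneqq \lceil k/\eps \rceil$.
        \item A public register $N \in [1, 2)$ holds a multiple of $2^{-k}$.  A
            private variable $v$ holds a one of $N$.
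        \item To \emph{restart}, draw $N$ with probability proportional to
            $1/N$, by proposing uniformly and accepting with probability $1/N$.
            Then draw a one $v$ of $N$ with probability $v/N$.  This takes
            $O(k)$ tosses on average.
        \item The first round opens with a restart, and that register goes into
            the first announcement.
    \end{itemize}
    Round $t$ consists of these steps.
    \begin{itemize}
        \item Round each $Np_x$ down to $k + 1$ significant binary digits,
            obtaining $y_x$.  Let $y_0 \coloneqq N - y_1 - \dotsb - y_n$, so
            that $0 \leq y_0 \leq 2^{-k} N$.
        \item Walk at random down the forest of Proposition~\ref{pro:forest},
            from the root $v$ to a leaf with label $x$ and weight $v'$.
        \item If $x \geq 1$, output $x$, and rescale $(y_x, v')$ by a power of
            $2$ to get the new $(N, v)$.
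        \item If $x = 0$, we call the round a \emph{rejection}.  Output $i$
            with probability $(Np_i - y_i)/y_0$ using a Knuth--Yao tree, and
            restart.
        \item If $b$ divides $t$, restart.  Then announce the sample, whether
            the round was a rejection, and $N$.
        \item Call a one of $N$ \emph{heavy} if it is at least $2^{-\ell}$ and
            is among the $c$ largest.  The secret $S_t$ is $v$ if $v$ is heavy,
            and a blank otherwise.  After a blank, the next round opens by
            drawing $v$ afresh from the ones that are not heavy, in proportion
            to their size.
    \end{itemize}
    The next three subsections prove (A), with absolute constants.  The
    remaining three prove (B) and (C), in the setting of
    Section~\ref{sec:digits}.

\subsection{DonatelLog is exact}

    The invariant is that, given the samples, rejections, and registers so far,
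    each one $v$ of $N$ has probability $v/N$.  A restart establishes it.
    Blanking followed by redrawing preserves it.  Under the invariant, the walk
    reaches each leaf of weight $v'$ with probability $v'/N$.  So the label is
    $x$ with probability $y_x/N$, and given that label, $v'$ has probability
    $v'/y_x$.  This is the invariant for the next round.  The output is $x$
    with probability $y_x/N + (Np_x - y_x)/N = p_x$, which proves
    \eqref{exact}.

\subsection{DonatelLog has a small pool}

    Fix $t$, and consider the most recent scheduled restart, counting the
    initial one.  Its register can be coupled with a Benford variable so as to
    be its truncation to $k$ places, except with probability $O(2^{-k})$.  The
    later samples are independent of that variable.  So multiplying it by their
    masses, up to round $t$, and taking the mantissa gives another Benford
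    variable $B$.

    A rejection occurs in between with probability at most $b2^{-k}$.
    Otherwise, $\log_2 N$ at the end of round $t$ is within $O(b2^{-k})$ of
    $\log_2 B$ modulo $1$.  Hence $N$ and $B$ agree to $\ell$ places, except
    with probability $O(b2^{\ell-k}) = O(\eps)$.

    The density of $B$ is decreasing, so each digit after the point is $1$ with
    probability at most $1/2$.  Counting also the leading one and the blank,
    and using Proposition~\ref{pro:h}, we get
    \[
        \EE K_t \leq \frac\ell2 + 2 + O(\eps\ell), \qquad
        K_t \leq c + 1, \qquad
        H(S_t \mid Y^t) \leq \EE h(N) = h_* + O(\eps\ell).
    \]

\subsection{DonatelLog wastes few tosses}

    Blanks are rare.  When $N$ and $B$ agree to $\ell$ places, the ones of $N$
    that are not heavy total at most $2^{-\ell}$ plus the $c$th largest one of
    $B$.  For a uniform number in $[1, 2)$, the ratios of consecutive ones are
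    independent with mean $\sum_{i \geq 1} 2^{-i} 2^{-i} = 1/3$.  The density
    of $B$ is bounded, so its $c$th one has mean $O(3^{-c})$.  Thus a blank has
    probability $O(\eps)$.  The redraw has entropy at most $2$, since $h \leq
    2$, and so takes at most $4$ tosses on average.

    The walk takes $\log_2(v/v')$ tosses.  Given the past, the mean of this is
    \[
        \EE \log_2 \frac N{y_x} + \EE \log_2 \frac{y_x}{v'}
        - \EE \log_2 \frac Nv = H(\text{label}) + \EE h(y_x) - h(N).
    \]
    The label is determined by the sample and the rejection indicator, so its
    entropy is at most $H(D) + O(k2^{-k})$.  The terms in $h$ telescope, up to
    an error of $2$ per restart.  Restarts and rejections take $O(k)$ tosses
    each on average.  So the cost is at most
    \[
        H(D) + O(\eps + k2^{-k} + k/b) = H(D) + O(\eps).
    \]
    Only $N$, the secret, and $t \bmod b$ are carried between rounds, and they
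    fit in $O(k)$ bits.  Running the algorithm with $\eps$ divided by a large
    absolute constant proves (A).

\subsection{No pool has fewer values}

    Call a round \emph{small} if its pool has at most $(1/2 - 8\delta) L$
    values.  We claim that rounds $t$ and $t + \tau$ are both small with
    probability $o(1)$.  Suppose that both are.  We will discard a bounded
    number of events of probability $o(1)$ and reach a contradiction.

    Let $I_* \coloneqq (a, a + 1]$, where $a$ is uniform on $[0, 1)$.  Averaged
    over $a$, the bound \eqref{parts} is $6 \int |u|$.  By Lemma~\ref{lem:slow}
    and Markov's inequality, it is likely that
    \begin{equation}
        |g' - g| \leq \rho_0 \qquad \text{for } I_*.           \label{circle}
    \end{equation}

    \emph{Case one: $V \leq L^4 \eta$.}  Then $\rho_0 \leq L^3 \eta$.
    Lemma~\ref{lem:count} with $I_*$ and the range $(\rho_0, 1]$ gives
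    $K_{t+\tau} \geq (1/2 - 3\delta) L - O(\log L)$, a contradiction.

    \emph{Case two: $V > L^4 \eta$.}  Now the phases are spread out, and
    \eqref{circle} controls fewer digits.  In exchange, the pool splits into
    two parts, each of which has to reproduce leading digits of its own.

    As $K_t \leq L$, some value of $S_t$ has probability $w$ and phase
    $\theta_1 \in [0, 1)$ such that $d \coloneqq \|\theta_1 - \theta_0\|$
    satisfies $wd \geq V/L$.  Note that $\rho_0 = L \sqrt{\eta V} < V/L \leq
    d$.  Draw $r$ uniformly from $(0, d)$ and split the circle into
    \[
        I_1 \coloneqq (\theta_1 - r, \theta_1 + r], \qquad
        I_0 \coloneqq (\theta_1 + r, \theta_1 + 1 - r].
    \]
    These arcs contain $\theta_1$ and $\theta_0$, respectively, so $\mu(I_1)
    \geq w$ and $\mu(I_0) \geq 1/L$.  For either arc, the average of
    \eqref{parts} over $r$ is at most $(4/d) \int |u|$.  So we may assume $|g'
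    - g| \leq \rho_0/d$ for both.  Apply Lemma~\ref{lem:count} three times, to
    the values of $S_{t+\tau}$ with
    \begin{itemize}
        \item phase in $I_1$ and probability in $(\rho_0/d, w]$;
        \item phase in $I_0$ and probability in $(\rho_0/d, 1/L]$;
        \item phase in $I_*$ and probability in $(\rho_0, \rho_0/d]$.
    \end{itemize}
    The three classes are disjoint.  Using $wd \geq V/L$ and $\rho_0^2 = L^2
    \eta V$, we obtain
    \[
        K_{t+\tau} + 6\delta L
        \geq \log_4 \Bigl(\frac{wd}{\rho_0} \cdot \frac d{L\rho_0}
            \cdot \frac1d\Bigr)
        \geq \log_4 \frac1{L^4 \eta}
        = \Bigl(\frac12 - \delta\Bigr) L - O(\log L).
    \]
    The spread $V$ has canceled, and again round $t + \tau$ is not small.  This
    proves the claim.

    To pass from pairs of rounds to single rounds, let $T$ be a multiple of $R$
    and cut time into blocks of length $R$.  Let $Z$ count the small rounds in
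    a random block, and let $f \coloneqq \EE Z/R$.  Each pair of rounds in a
    block is one of the $TR$ equally probable pairs $(t, t + \tau)$.  So
    \[
        o(1) \geq \frac1{R^2} \, \EE \binom Z2 \geq \frac{f^2 - f/R}2,
    \]
    and the fraction of small rounds is $o(1)$.  This holds for every fixed
    $\delta$, uniformly over generators.  Letting $\delta \to 0$ slowly enough
    proves the first half of (B).

\subsection{No pool has less entropy}

    Fix an integer $j \geq 3$ and cut $I_*$ into $j$ equal intervals.  Each
    endpoint is uniform on the circle.  As in \eqref{circle}, it is likely that
    $|g' - g|$ and $|\mu'(I) - \mu(I)|$ are at most $\rho_0 = o(1)$ for all $j$
    intervals $I$.

    Consider one of them with $\mu'(I) > 0$, and let $y \coloneqq Mg'$.  In
    \eqref{powers}, the ratios $v_s/y$ and $w_s/\mu'(I)$ agree up to a factor
    of $2^{1/j}$.  By Proposition~\ref{pro:h}(a) and $h \leq 2$,
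    \[
        \sum_s w_s \log_2 \frac1{w_s}
        \geq \sum_s w_s \Bigl(\log_2 \frac y{v_s} - \frac1j\Bigr)
        \geq \mu'(I) \Bigl(2^{-1/j} h(y) - \frac1j\Bigr)
        \geq \mu'(I) \Bigl(h(Mg') - \frac3j\Bigr).
    \]
    Keep only the intervals with $\mu(I) \geq 1/j^2$.  They have total
    $\mu$-mass at least $1 - 1/j$, and for them it is likely that $g'/g = 1 +
    o(1)$.  Given $(t, Y^t, a)$, the mantissa of $Mg$ is asymptotically
    Benford, by Lemma~\ref{lem:mantissa}(a) with $\xi = gP_t$.  So it likely
    agrees with the mantissa of $Mg'$ to any fixed number of places.  By
    Proposition~\ref{pro:h}(b) and (c), the conditional mean of $h(Mg)$ is $h_*
    + o(1)$, and it is likely that $h(Mg') = h(Mg) + o(1)$.

    Sum over the kept intervals and take expectations.  As $h$ is bounded, the
    mean entropy of the pool in round $t + \tau$ is at least $(1 - 1/j)(h_* -
    3/j) - o(1)$.  The index $t + \tau$ is at most $T + R$ and takes each value
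    with probability at most $1/T$.  So the same bound holds for the lower
    limit in (B).  As $j$ was arbitrary, (B) follows.

\subsection{Uniform pools are exponentially larger}

    In a uniform pool, all values have the same phase.  So $V = 0$ and $\rho_0
    = L\eta$.  Use \eqref{circle}, and apply Lemma~\ref{lem:ones} with the
    range $(2\rho_0, \eps^{1-5\delta}]$.  It is likely that $Mg'$ has at least
    $\delta L/2 - O(\log L) > 0$ ones in that range.  By \eqref{powers},
    however, $Mg'$ is an integer multiple of a power of $2$ that is at least
    $1/(4K_{t+\tau})$.  So it is likely that $K_{t+\tau} \geq
    \eps^{-1+5\delta}/4$.  The law of $t + \tau$ is within $R/T$ of the law of
    $t$.  Letting $\delta \to 0$ slowly enough proves (C) and completes the
    proof of Theorem~\ref{thm:main}.  \qed

\section{Conclusion}

    Almost all of the memory used to get within $\eps$ of Shannon's rate can be
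    public bookkeeping.  For every fixed rational $D$ whose masses are not all
    powers of $2$, the part that must stay hidden has, asymptotically and on
    average, $\log_4(1/\eps)$ values and $h_*$ bits of entropy.  The level of a
    Knuth--Yao leaf, whose loss causes the ``$+2$'', is an asymptotically
    optimal thing to remember by both measures.

    The constant for the worst-case pool size remains open.  DonatelLog needs
    $\log_3(1/\eps)$ values because of rare registers with unusually many ones,
    whereas our lower bound only sees typical rounds.

    \begin{conjecture}
        For $D$ as in Theorem~\ref{thm:main}, a generator of cost at most $H(D)
        + \eps$ whose pool never exceeds $K$ values has $K \geq (1 - o(1))
        \log_3(1/\eps)$.
    \end{conjecture}

    It would also be interesting to know how large the pool must be if the
    number of tosses in each round is announced, which DonatelLog does not
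    tolerate, or if the source is a biased coin.

\end{document}
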